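# The Hardness of Supporting a Linear Ranking Function by a Fixed Number of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based termination provers search for a linear ranking function together with a supporting inductive invariant of $k$ linear inequalities, where $k$ is chosen in advance. We study this decision problem for single-path, possibly non-deterministic, linear-constraint loops with a precondition. Over the reals, it is NP-complete for every fixed $k\ge1$, and $\exists\mathbb R$-complete when $k$ is given in unary. Over the rationals, it is NP-complete for $k=1$. For general $k$, the rational problem is at least as hard as deciding whether polynomial inequalities in $\lfloor (k+1)^2/4\rfloor$ unknowns have a rational solution, and it reduces to the same question for $k^2$ unknowns. Together with a recent preprint of Sun on Hilbert's tenth problem, this makes the rational problem undecidable for every fixed $k\ge10$. It remains so for loops known to have a linear ranking function supported by $k$ real inequalities.

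## 1 Introduction

$$
\begin{array}{l}
U=1,\ V=0;\\
\textit{while}\ \ Y\ge 0\ \ \textit{do}\\
\qquad U'=2V,\quad V'=U,\quad Y'\le Y-U,\quad Y'\le Y-V
\end{array}
$$

*Figure 1: A lasso whose ranking function can be supported by one real inequality, or by two rational ones, but not by one rational inequality.*

A linear ranking function for a loop is often valid only because of the way the loop is entered. A termination proof must then supply an inductive invariant as well. A standard way to find both is to fix the number $k$ of inequalities in the invariant and solve for all the coefficients at once [7, 9, 12]. This paper concerns the complexity of that task.

Ben-Amram [1] proved that deciding the existence of a linear ranking function for a loop with a precondition is PSPACE-hard over the rationals and EXPSPACE-hard over the integers. For integer loops, he also gave lower bounds for the invariant-supported problem, with no limit on the size of the invariant. He closed by asking whether a fixed or polynomial number of conjuncts makes the problem tractable, and he pointed to two partial results. Bradley, Manna and Sipma [7] obtain decidability over the reals, which leaves the rationals open. Heizmann et al. [11] handle a single half-space in polynomial time, but their procedure is complete only for a restricted kind of half-space.

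Figure 1 shows that the field matters. The inequality $U+\sqrt2\,V\ge1$ is inductive and supports the ranking function $3Y$. So does the conjunction of $U+V\ge1$ and $U+2V\ge1$. Now consider a single non-trivial inductive inequality. It cannot mention $Y$, which is initially free, so its normal must be a left eigenvector of the update of $(U,V)$. The eigenvalues are $\pm\sqrt2$, so the normal is not rational. The trivial invariant does not help, since the loop has fixed points with $U=V=0$.

We show that this difference between the fields grows into a difference in decidability. The results are as follows, where the number of program variables is part of the input.

| Conjuncts | Over $\mathbb R$ | Over $\mathbb Q$ |
|---|---|---|
| $k=1$ | NP-complete | NP-complete |
| fixed $k\ge2$ | NP-complete | at least as hard as the existence of rational points on plane curves |
| fixed $k\ge10$ | NP-complete | undecidable, using [21] |
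| $k$ given in unary | $\exists\mathbb R$-complete | undecidable, using [21] |

The main result behind the last column is unconditional: $k$ rational conjuncts have the power of between $\lfloor(k+1)^2/4\rfloor$ and $k^2$ Diophantine unknowns (Theorem 5.1). The number of conjuncts does not depend on how many polynomials there are, or on their degrees. Undecidability then follows from Sun's result for 27 unknowns.

All our lower bounds use the simple preconditions of [1], in which each variable is either given a value or left free. The loops we construct are non-deterministic.

## 2 Preliminaries

This section defines the loops and the decision problems, and states the external results that we use. Throughout, $\mathbb K$ is either $\mathbb Q$ or $\mathbb R$.

### 2.1 Loop representation

A *loop* over $n$ variables consists of a polyhedron $\mathcal I\subseteq\mathbb K^n$ of initial states and a polyhedron $\mathcal Q\subseteq\mathbb K^{2n}$ of transitions $(\mathbf x,\mathbf x')$. The latter is the conjunction of the guard and the update. Both are given by non-strict linear inequalities with rational coefficients written in binary, so the same loop can be read over either field. A state is *enabled* if some transition leaves it. The loop has *partially-specified input* if its precondition only assigns constants to some of the variables.

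### 2.2 Ranking functions and invariants

**DEFINITION 2.1.** A *$k$-certificate* over $\mathbb K$ consists of affine functions $h=(h_1,\dots,h_k)^{\mathrm T}$ and $\rho$, with coefficients in $\mathbb K$, such that $h\ge0$ on $\mathcal I$ and every transition with $h(\mathbf x)\ge0$ satisfies
$$h(\mathbf x')\ge0,\qquad \rho(\mathbf x)\ge0,\qquad \rho(\mathbf x)-\rho(\mathbf x')\ge1 .$$

Thus $h\ge0$ is an inductive invariant, and $\rho$ is a linear ranking function (LRF) supported by it. Conjuncts may be repeated, so $k$ is an upper bound on their number.

**DEFINITION 2.2.** The problem $\mathrm{SupRF}_k(\mathbb K)$ is:

> **Instance:** a loop.
>
> **Question:** does it have a $k$-certificate over $\mathbb K$?

We use Farkas' lemma in the following form. If an affine function is non-negative on a non-empty polyhedron $\{g_1\ge0,\dots,g_r\ge0\}$ over $\mathbb K$, then it is a non-negative $\mathbb K$-linear combination of $1,g_1,\dots,g_r$.

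A certificate with rational coefficients is valid for rational states exactly when it is valid for real states. Hence $\mathrm{SupRF}_k(\mathbb Q)$ is also the problem faced by a prover that analyses real loops but must output rational numbers.

### 2.3 Polynomial constraints

The problem $\mathrm{Sat}_m(\mathbb K)$ is:

> **Instance:** a conjunction of inequalities $p_i\ge0$ and $q_j>0$, for integer polynomials in $m$ unknowns.
>
> **Question:** does it have a solution in $\mathbb K^m$?

For fixed $m$, $\mathrm{Sat}_m(\mathbb R)$ is decidable in time polynomial in the number of polynomials, their degrees and the length of their coefficients [18]. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. Real solvability of a system of quadratic equations is complete for it.

Undecidability of Hilbert's tenth problem over $\mathbb Q$ was announced in [16]. We need two later results. Both are recent preprints, and they are used only in Corollaries 5.3 and 5.4, respectively.

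* **(H1)** (Sun [21].) No algorithm decides whether a polynomial in $\mathbb Z[X_1,\dots,X_{27}]$ has a zero in $\mathbb Q^{27}$.
* **(H2)** (Bhargava and Burungale [4].) There is an integer polynomial $P$ such that a rational $a$ is an integer if and only if $P(a,\mathbf X)$ has a rational zero.

## 3 Simulating Multiplication by Invariants

All our lower bounds pass through one intermediate problem. It has arbitrarily many linear unknowns, and a limited number of parameters by which they may be multiplied.

**DEFINITION 3.1.** A *product system* with $m$ parameters has unknowns $\mathbf z=(z_0,z_1,\dots,z_n)$ and parameters $t_1,\dots,t_m$. It consists of:

* a polytope $\mathcal P$, given by rational linear constraints on $\mathbf z$ that include $z_0=1$ and $0\le z_\kappa\le1$ for all $\kappa$;
* a list of *products*, each of the form $z_{\kappa'}=t_s z_\kappa$.

A *solution over $\mathbb K$* is a pair $\mathbf z\in\mathcal P$, $\mathbf t\in[0,1]^m$, with entries in $\mathbb K$, that satisfies the products and has $z_1>0$.

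Write $m(k)=\lfloor(k+1)^2/4\rfloor$, and note that $m(k)\ge k$. The goal of this section is the following theorem.

**THEOREM 3.2.** *Given $k\ge1$ in unary and a product system with at most $m(k)$ parameters, one can construct in polynomial time a loop with partially-specified input such that, for both fields $\mathbb K$, the loop has a $k$-certificate over $\mathbb K$ if and only if the system has a solution over $\mathbb K$.*

We first translate certificates into cones with $k$ generators. We then force the generators to carry a solution of the system.

### 3.1 From cones to loops

A *cone system* of dimension $d$ consists of a vector $\boldsymbol\delta\in\mathbb Q^d$ and two sets with rational data,
$$
\begin{aligned}
\mathcal D&=\{(\mathbf a,\mathbf b)\in\mathbb K^d_{\ge0}\times\mathbb K^d_{\ge0}\mid A\mathbf a+B\mathbf b+C\mathbf c\ge0\text{ for some }\mathbf c\ge0\},\\
\mathcal F&=\{\mathbf f\in\mathbb K^d_{\ge0}\mid G\mathbf f\le\mathbf g\}.
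\end{aligned}
$$
We require that $\mathcal F$ be non-empty and bounded, and that $(\mathbf 0,\mathbf b)\in\mathcal D$ imply $\mathbf b=\mathbf 0$.

If $(\mathbf a,\mathbf b)\in\mathcal D$, we call $\mathbf b$ a *successor* of $\mathbf a$. A convex cone $\mathcal C\subseteq\mathbb K^d_{\ge0}$ is *recurrent* if each of its elements has a successor in $\mathcal C$. Since $\mathcal D$ is a convex cone, it suffices to check this on generators. The cone $\mathcal C$ is *accepting* if it contains some $\mathbf f\in\mathcal F$ with $\boldsymbol\delta\cdot\mathbf f>0$.

To a cone system we associate the following loop, over the variables $\mathbf x,Y,\mathbf u,\mathbf v$:
$$
\begin{array}{l}
\mathbf x=\mathbf 0;\\
\textit{while}\ \ Y\ge0,\ \ \mathbf u\ge0,\ \ \mathbf v\ge0,\ \ \mathbf x+B^{\mathrm T}\mathbf u\le0,\ \ C^{\mathrm T}\mathbf u\le0,\ \ \mathbf x+\boldsymbol\delta\le G^{\mathrm T}\mathbf v\ \ \textit{do}\\
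\qquad \mathbf x'\ge A^{\mathrm T}\mathbf u,\quad Y'\le Y-\mathbf g\cdot\mathbf v .
\end{array}\tag{1}
$$
The variables $Y,\mathbf u,\mathbf v$ are initially free, and $\mathbf u',\mathbf v'$ are unconstrained.

**LEMMA 3.3.** *Over either field, loop (1) has a $k$-certificate if and only if there is an accepting recurrent cone with at most $k$ generators.*

*Proof.* We begin by eliminating $\mathbf u$ and $\mathbf v$. Write $\mathbf x\to\mathbf x'$ if $\mathbf a\cdot\mathbf x'\ge\mathbf b\cdot\mathbf x$ for all $(\mathbf a,\mathbf b)\in\mathcal D$, and let
$$\varphi(\mathbf x)=\max_{\mathbf f\in\mathcal F}\ \mathbf f\cdot(\mathbf x+\boldsymbol\delta).$$
By Farkas' lemma, $\mathbf x\to\mathbf x'$ holds exactly when $(\mathbf x',-\mathbf x,\mathbf 0)\ge(A^{\mathrm T}\mathbf u,B^{\mathrm T}\mathbf u,C^{\mathrm T}\mathbf u)$ for some $\mathbf u\ge0$. By LP duality, $\varphi(\mathbf x)$ is the least value of $\mathbf g\cdot\mathbf v$ permitted by the guard. Hence the projection of the transitions to $(\mathbf x,Y,\mathbf x',Y')$ is
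$$Y\ge0,\qquad \mathbf x\to\mathbf x',\qquad Y'\le Y-\varphi(\mathbf x).\tag{2}$$

The relation $\to$ has two further properties.

(a) We have $\mathbf 0\to\mathbf x'$ for every $\mathbf x'\ge0$. This is immediate from the definition.

(b) Every $\mathbf x$ has some $\mathbf x'$ with $\mathbf x\to\mathbf x'$. Indeed, if $\mathbf b,\mathbf c\ge0$ and $B\mathbf b+C\mathbf c\ge0$, then $\mathbf b=\mathbf 0$, and so $-\mathbf x\cdot\mathbf b\ge0$. Farkas' lemma gives $\mathbf u\ge0$ with $B^{\mathrm T}\mathbf u\le-\mathbf x$ and $C^{\mathrm T}\mathbf u\le0$. Take $\mathbf x'=A^{\mathrm T}\mathbf u$.

Suppose that $\mathbf h_1,\dots,\mathbf h_k$ generate a recurrent cone that contains $\mathbf f\in\mathcal F$ with $\boldsymbol\delta\cdot\mathbf f>0$. The conjunction $\bigwedge_i\mathbf h_i\cdot\mathbf x\ge0$ holds initially. Consider a transition from a state that satisfies it, and let $\mathbf b_i$ be a successor of $\mathbf h_i$ in the cone. Then
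$$\mathbf h_i\cdot\mathbf x'\ge\mathbf b_i\cdot\mathbf x\ge0,\qquad Y-Y'\ge\mathbf f\cdot\mathbf x+\mathbf f\cdot\boldsymbol\delta\ge\mathbf f\cdot\boldsymbol\delta .$$
So the conjunction is inductive and supports the LRF $Y/(\mathbf f\cdot\boldsymbol\delta)$.

Conversely, take a $k$-certificate. Its conjuncts hold at $\mathbf x=\mathbf 0$ for all $Y,\mathbf u,\mathbf v$. They therefore have the form $\mathbf h_i\cdot\mathbf x+\gamma_i\ge0$ with $\gamma_i\ge0$. Let $\mathcal J\subseteq\mathbb K^d$ be the polyhedron they define, and let $\mathcal C$ be the cone generated by the $\mathbf h_i$. By (a), $\mathcal J$ contains the non-negative orthant, so $\mathbf h_i\ge0$.

*The cone is recurrent.* Since $\mathcal D$ is finitely generated, the conditions $\mathbf x\in\mathcal J$ and $\mathbf x\to\mathbf x'$ define a polyhedron. It is non-empty, and $\mathbf h_i\cdot\mathbf x'+\gamma_i\ge0$ holds on it. Apply Farkas' lemma and keep the linear parts. We obtain an identity
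$$\mathbf h_i\cdot\mathbf x'=(\mathbf a\cdot\mathbf x'-\mathbf b\cdot\mathbf x)+\sum_j\lambda_j\,\mathbf h_j\cdot\mathbf x$$
with $(\mathbf a,\mathbf b)\in\mathcal D$ and $\lambda_j\ge0$. Thus $\mathbf a=\mathbf h_i$ and $\mathbf b=\sum_j\lambda_j\mathbf h_j\in\mathcal C$.

*The ranking function depends only on $Y$.* It cannot depend on $\mathbf u$ or $\mathbf v$, because $\mathbf u',\mathbf v'$ are unconstrained. So $\rho=\alpha Y+\mathbf r\cdot\mathbf x+r_0$. By (b), $\rho\ge0$ whenever $\mathbf x\ge0$ and $Y\ge0$, which gives $\alpha\ge0$ and $\mathbf r\ge0$. By (a), from $\mathbf x=\mathbf 0$ and with $Y,Y'$ fixed, we may move to any $\mathbf x'\ge0$. Since $\rho$ must decrease, $\mathbf r\le0$. Hence $\mathbf r=\mathbf 0$ and $\alpha>0$. By (2) and (b), $\varphi\ge1/\alpha$ on $\mathcal J$.

*The cone is accepting.* Let $\mathbf f_1,\mathbf f_2,\dots$ be the vertices of $\mathcal F$. The conditions $\mathbf x\in\mathcal J$ and $s\ge\mathbf f_l\cdot(\mathbf x+\boldsymbol\delta)$, for all $l$, are satisfiable and imply $s\ge1/\alpha$. Farkas' lemma gives an identity
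$$s-1/\alpha=\theta_0+\sum_{l\ge1}\theta_l\bigl(s-\mathbf f_l\cdot(\mathbf x+\boldsymbol\delta)\bigr)+\sum_j\nu_j(\mathbf h_j\cdot\mathbf x+\gamma_j)$$
with non-negative multipliers. Put $\mathbf f=\sum_{l\ge1}\theta_l\mathbf f_l$. The coefficient of $s$ shows that $\mathbf f\in\mathcal F$. The coefficients of $\mathbf x$ show that $\mathbf f=\sum_j\nu_j\mathbf h_j\in\mathcal C$. The constant terms show that $\mathbf f\cdot\boldsymbol\delta\ge1/\alpha>0$. ∎

### 3.2 A reduction from product systems

Let $k$ and a product system be given. If $\mathcal P$ is empty, we output a fixed non-terminating loop. Assume from now on that it is not.

Put $\ell=\lfloor k/2\rfloor$. Call the indices $1,\dots,\ell$ *low* and the indices $\ell+1,\dots,k$ *high*. Define a set of *edges*
$$E=\{(i,j)\mid \ell\le i<k,\ j\text{ low}\}\ \cup\ \{(k,j)\mid j\text{ high}\}.$$
Every edge $(i,j)$ has $j\le i$, and $|E|=(k-\ell)(\ell+1)=m(k)$. After adding unused parameters, we may index the parameters by the edges.

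A *block* is a vector $w\in\mathbb K^{n+1}$ with $0\le w[\kappa]\le w[0]$ for all $\kappa$. Its *weight* is $|w|=w[0]$, so only the zero block has weight zero. Let $\varepsilon=1/(4k^3)$.

The relation $\mathcal D$ holds between two $k$-tuples of blocks, $\mathbf a=(a_1,\dots,a_k)$ and $\mathbf b=(b_1,\dots,b_k)$, if there are blocks $c_e$, for $e\in E$, that satisfy the following constraints. For each edge $e=(i,j)$,
$$|c_e|\le|a_i|,\qquad c_e[\kappa]=a_i[\kappa']\ \text{ for every product } z_{\kappa'}=t_ez_\kappa .\tag{3}$$
For each index $j$, with the convention $a_0=0$,
$$b_j=a_{j-1}+\varepsilon\sum_{i:\,(i,j)\in E}c_{(i,j)}+\begin{cases}4a_k&\text{if $j$ is high,}\\0&\text{if $j$ is low.}\end{cases}\tag{4}$$
These constraints are linear and homogeneous, and $\mathbf a=\mathbf 0$ forces $\mathbf b=\mathbf 0$. Let $\mathcal F=\{(\mathbf z,0,\dots,0)\mid\mathbf z\in\mathcal P\}$, and let $\boldsymbol\delta$ select the coordinate $z_1$ of the first block. This is a cone system of polynomial size.

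*Explanation.* The term $a_{j-1}$ moves a copy of $\mathbf z$ through all $k$ positions, which uses up all $k$ generators. If each generator consists of that copy alone, then the block $c_e$ has to be a scalar multiple of $\mathbf z$, and the scalar serves as $t_e$. The difficulty is that a generator might absorb $c_e$ in one of its other positions. The term $4a_k$ rules this out.

**LEMMA 3.4.** *Over either field, the product system has a solution if and only if this cone system has an accepting recurrent cone with at most $k$ generators.*

*Proof.* Given a solution $(\mathbf z,\mathbf t)$, let $\mathbf h_i$ have the block $\mathbf z$ in position $i$ and zeros elsewhere. For $\mathbf a=\mathbf h_i$, choose $c_e=t_e\mathbf z$ on the edges that leave $i$, and $c_e=0$ on the others. Then (3) holds, and every block in (4) is a non-negative multiple of $\mathbf z$. So the $\mathbf h_i$ generate a recurrent cone. It is accepting because it contains $\mathbf h_1$.

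Conversely, let $\mathcal C$ be a recurrent cone with at most $k$ generators that contains $(\mathbf z,0,\dots,0)$, where $\mathbf z\in\mathcal P$ and $z_1>0$. Its elements have successors, so they are tuples of blocks.

*Step 1: the generators are triangular.* The *height* of a non-zero tuple is the position of its last non-zero block, which we call its *top* block. If $\mathbf a$ has height $i<k$, then by (3) and (4) each of its successors has height $i+1$ and top block $a_i$. So for every $i\le k$, the cone contains a tuple of height $i$ with top block $\mathbf z$.

Non-negative vectors cannot cancel, so there is a generator of every height. There is therefore exactly one generator $\mathbf h_i$ of each height $i$, and we may scale it so that its top block is $\mathbf z$.

Let $N_{ij}$ be the weight of block $j$ of $\mathbf h_i$, and put $N_{i0}=0$. Then $N_{ii}=1$, and $N_{ij}=0$ for $j>i$. Define
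$$\eta_i=\max_{0\le j<i}N_{ij},\qquad \eta=\max_i\eta_i .$$
For each $i$, fix a successor $\mathbf y_i\in\mathcal C$ of $\mathbf h_i$.

*Step 2: $\eta$ is small.* For $i<k$, the tuple $\mathbf y_i$ has height $i+1$ and top block $\mathbf z$. It is therefore $\mathbf h_{i+1}$ plus a non-negative combination of earlier generators. Taking weights in (4) gives
$$N_{i+1,j}\ \le\ N_{i,j-1}+\varepsilon\sum_{i':\,(i',j)\in E}N_{i,i'}\qquad(1\le j\le i<k).\tag{5}$$
So $\eta_{i+1}\le\eta_i+k\varepsilon$ as long as $\eta_i\le1$. Since $\eta_1=0$, induction gives $\eta\le k^2\varepsilon=1/(4k)$.

*Step 3: $\eta$ is zero.* Suppose that $\eta>0$. Choose $j<r$ with $N_{rj}=\eta$ and with $r$ as small as possible. Then $N_{r-1,j-1}<\eta$, so by (5) there is an edge $(i',j)$ with $N_{r-1,i'}>0$. This means that $i'\le r-1<k$. By the definition of $E$, the index $j$ is low and $i'\ge\ell$. Hence $r$ is high.

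Write $\mathbf y_k=\sum_i\lambda_i\mathbf h_i$ with $\lambda_i\ge0$, and let $w_i$ be the weight of block $i$ of $\mathbf y_k$. The only edge into a high index $i$ is $(k,i)$. For such an index, (4) gives
$$4\le w_i\le4+\eta+\varepsilon\le5,$$
and so $\lambda_i\le w_i\le5$. It follows that
$$\lambda_r=w_r-\sum_{i>r}\lambda_iN_{ir}\ \ge\ 4-5k\eta\ >\ 2 .$$
Therefore $w_j\ge\lambda_rN_{rj}>2\eta$.

On the other hand, $j$ is low, so $(k,j)$ is not an edge and the term $4a_k$ does not occur in block $j$. Then (4) gives
$$w_j\le N_{k,j-1}+\varepsilon\sum_{i'<k}N_{k,i'}\le(1+k\varepsilon)\,\eta\le2\eta ,$$
a contradiction.

*Step 4: the solution.* By Step 3, each $\mathbf h_i$ has $\mathbf z$ as its only non-zero block. Hence every block of every element of $\mathcal C$ is a multiple of $\mathbf z$.

Let $e=(i,j)$ be an edge, and consider the blocks $c$ that witness $(\mathbf h_i,\mathbf y_i)\in\mathcal D$. Here $a_{j-1}=0$, because $j\le i$. The other edges into $j$ leave positions other than $i$, so they contribute zero by (3). Thus block $j$ of $\mathbf y_i$ is either $\varepsilon c_e$ or $\varepsilon c_e+4\mathbf z$. In both cases $c_e=t_e\mathbf z$, where $t_e=|c_e|\in\mathbb K\cap[0,1]$. Now (3) states that $t_ez_\kappa=z_{\kappa'}$ for every product involving $t_e$. So $(\mathbf z,\mathbf t)$ is a solution. ∎

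Lemmas 3.3 and 3.4 together prove Theorem 3.2. We will mostly use it in the following form.

**COROLLARY 3.5.** *Given $k$ and integer polynomial inequalities $p_i\ge0$, $q_j>0$ in $m\le m(k)$ unknowns, one can construct a loop with partially-specified input that, for both fields, has a $k$-certificate over $\mathbb K$ if and only if the inequalities have a solution in $(\mathbb K\cap[0,1])^m$. For polynomials of bounded degree and unary $k$, the construction takes polynomial time.*

*Proof.* Use the unknowns as parameters. Introduce $z_\omega$ for each monomial $\omega$ that divides a monomial of the input, with $z_0$ standing for the monomial $1$. For each $\omega\ne1$, choose some $t_s$ dividing it and add the product $z_\omega=t_sz_{\omega/t_s}$. The polynomials are now linear forms in $\mathbf z$. With a fresh unknown $z_1$, let $\mathcal P$ require $p_i\ge0$ and $q_j\ge z_1$. Apply Theorem 3.2. ∎

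## 4 Real Loops with a Bounded Number of Conjuncts

**THEOREM 4.1.** *For every fixed $k\ge1$, $\mathrm{SupRF}_k(\mathbb R)$ is NP-complete. Hardness holds for partially-specified input.*

The lemmas in this section apply to both fields, and we will use them again in Section 5.

### 4.1 A reduction from satisfiability

One parameter is enough to force arbitrarily many unknowns to be Boolean. The idea of achieving this with a single square comes from Pardalos and Vavasis [17] and Matsui [14].

**LEMMA 4.2.** *For every $k\ge1$ and both fields, $\mathrm{SupRF}_k(\mathbb K)$ is NP-hard for partially-specified input.*

*Proof.* Take a CNF formula over $\beta_1,\dots,\beta_r$. Express each clause by requiring the sum of its literals to be at least 1, where a negative literal is $1-\beta_i$. Add unknowns $\sigma_i,\tau_i,\pi_i$, with $\sigma_0=\tau_0=0$ and, for $1\le i\le r$,
$$5\sigma_i=\sigma_{i-1}+\beta_i,\qquad 25\tau_i=\tau_{i-1}+2\pi_i+\beta_i,\qquad \pi_i\ge\sigma_{i-1}-\tfrac14(1-\beta_i).$$
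All unknowns lie in $[0,1]$, and we put $z_0=z_1=1$. There is one parameter $t$, with the products $\sigma_r=tz_0$ and $\tau_r=t\sigma_r$. Together they say that $\tau_r=\sigma_r^2$.

Note that $\sigma_i\le1/4$ for all $i$. A satisfying assignment therefore extends to a rational solution, by $\pi_i=\beta_i\sigma_{i-1}$, $\tau_i=\sigma_i^2$ and $t=\sigma_r$.

Conversely, every solution has $\pi_i\ge\beta_i\pi_i\ge\beta_i\sigma_{i-1}-\frac14\beta_i(1-\beta_i)$. Hence
$$
\begin{aligned}
25(\tau_i-\sigma_i^2)&=(\tau_{i-1}-\sigma_{i-1}^2)+2(\pi_i-\beta_i\sigma_{i-1})+\beta_i(1-\beta_i)\\
&\ge(\tau_{i-1}-\sigma_{i-1}^2)+\tfrac12\beta_i(1-\beta_i).
\end{aligned}
$$
The difference $\tau_i-\sigma_i^2$ vanishes for $i=0$ and for $i=r$, so every $\beta_i(1-\beta_i)$ is zero. The $\beta_i$ thus form a satisfying assignment. Apply Theorem 3.2. ∎

### 4.2 An upper bound

We first dispose of the case in which no initial state is enabled, which linear programming can detect. Here $\mathcal I$ and the set of enabled states are disjoint rational polyhedra. Some rational affine function is non-negative on the first and negative on the second. With $\rho=0$, it forms a 1-certificate.

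In the remaining case, the usual application of Farkas' lemma [7, 9] yields $k^2+2k$ multipliers that occur non-linearly. The next lemma removes $2k$ of them. This matters over the rationals, where for $k=1$ it leaves one unknown instead of three.

**LEMMA 4.3.** *Suppose that some initial state is enabled. A $k$-certificate over $\mathbb K$ exists if and only if there are a matrix $\Lambda\in\mathbb K_{\ge0}^{k\times k}$, row vectors $\mu,\nu\in\{0,1\}^k$, and affine functions $h,\rho$ over $\mathbb K$, such that $h\ge0$ on $\mathcal I$ and all transitions satisfy*
$$h(\mathbf x')\ge\Lambda h(\mathbf x),\qquad \rho(\mathbf x)\ge\mu h(\mathbf x),\qquad \rho(\mathbf x)-\rho(\mathbf x')\ge1+\nu h(\mathbf x).\tag{6}$$

*Proof.* Such $h,\rho$ clearly form a certificate. Conversely, given a certificate, the polyhedron $\mathcal Q\cap\{h(\mathbf x)\ge0\}$ is non-empty. Farkas' lemma gives (6) with non-negative $\Lambda,\mu,\nu$ over $\mathbb K$.

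Consider the row vectors $\xi$ such that
$$0\le\xi\le\mu,\qquad \nu-\xi+\xi\Lambda\ge0 .$$
For each of them, (6) remains true when $\rho,\mu,\nu$ are replaced by $\rho-\xi h$, $\mu-\xi$ and $\nu-\xi+\xi\Lambda$. These vectors form a polytope over $\mathbb K$ that contains $0$. Choose $\xi\in\mathbb K^k$ in it with the largest sum of entries.

For no $j$ are the $j$th entries of $\mu-\xi$ and of $\nu-\xi+\xi\Lambda$ both positive. Otherwise we could increase $\xi_j$ slightly, since doing so does not decrease any other entry of these two vectors. We may therefore assume that $\mu_j\nu_j=0$ for all $j$.

Finally, whenever $\mu_j+\nu_j>0$, multiply $h_j$ by this number. This turns $\mu$ and $\nu$ into 0-1 vectors and conjugates $\Lambda$ by a positive diagonal matrix. ∎

**LEMMA 4.4.** *Fix $k$. There is a non-deterministic polynomial-time procedure that, given a loop, outputs on each branch a conjunction of polynomial inequalities in $k^2$ unknowns, of polynomially bounded degree. For both fields, the loop has a $k$-certificate over $\mathbb K$ if and only if some output has a solution over $\mathbb K$.*

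*Proof.* If no initial state is enabled, output $1>0$. Otherwise guess $\mu,\nu\in\{0,1\}^k$. Since $\mathcal I$ and $\mathcal Q$ are non-empty, Farkas' lemma turns the conditions of Lemma 4.3 into a system
$$M(\Lambda)\,\mathbf w\ge\mathbf d\tag{7}$$
of polynomial size. Here $\mathbf w$ lists the coefficients of $h$ and $\rho$ and the new multipliers. The entries of $M$ are affine in $\Lambda$, and $\mathbf d$ is constant.

A solvable linear system has a basic solution. That is, there are sets $R$ of rows and $S$ of columns, possibly empty, such that $M_{RS}$ is square and non-singular, and $\mathbf w_S=M_{RS}^{-1}\mathbf d_R$, extended by zeros, is a solution. Guess $R$ and $S$ of equal size. Let $M_S$ consist of the columns in $S$, put $\Delta=\det M_{RS}$, and output
$$\Lambda\ge0,\qquad \Delta^2>0,\qquad \Delta\cdot\bigl(M_S\operatorname{adj}(M_{RS})\,\mathbf d_R-\Delta\,\mathbf d\bigr)\ge0 .$$
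These inequalities say that $\Lambda$ is non-negative and that the chosen basic solution exists and satisfies (7). If $\Lambda$ has entries in $\mathbb K$, so does that solution.

The degrees are linear in the size of $M$, and the number of unknowns is fixed. So the polynomials can be computed in polynomial time by interpolation. ∎

By [18], real solvability of each output can be tested in polynomial time. With Lemma 4.2, this proves Theorem 4.1.

### 4.3 A polynomial number of conjuncts

**COROLLARY 4.5.** *Given a loop and $k$ in unary, deciding whether it has a $k$-certificate over $\mathbb R$ is $\exists\mathbb R$-complete.*

*Proof.* For membership, treat $\Lambda,\mu,\nu\ge0$ as unknowns in (7). This gives an existential sentence of polynomial size.

For hardness, take quadratic equations in $X_1,\dots,X_r$ and substitute
$$X_i=(2t_i-1)/t_0,\qquad t_0>0 .\tag{8}$$
Every point of $\mathbb K^r$ arises from some $\mathbf t\in(\mathbb K\cap[0,1])^{r+1}$, by taking $t_0$ small. Clear denominators and apply Corollary 3.5 with $k=r+1$. ∎

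## 5 Rational Loops with a Bounded Number of Conjuncts

Write $\Pi\preceq\Pi'$ if, from an instance of $\Pi$, one can compute a finite list of instances of $\Pi'$ such that the given instance is positive exactly when some member of the list is.

**THEOREM 5.1.** *For every $k\ge1$,*
$$\mathrm{Sat}_{\lfloor(k+1)^2/4\rfloor}(\mathbb Q)\ \preceq\ \mathrm{SupRF}_k(\mathbb Q)\ \preceq\ \mathrm{Sat}_{k^2}(\mathbb Q).$$
*The first reduction produces loops with partially-specified input.*

*Proof.* The second reduction is Lemma 4.4.

For the first, every rational number is either $s$ or $1/s$ for some $s=2t-1$ with $t\in\mathbb Q\cap[0,1]$. Go through all ways of choosing one of the two forms for each unknown. For an unknown of the form $1/s$, add the inequality $s^2>0$ and clear denominators with an even power of $s$. Apply Corollary 3.5 to each of the resulting systems. ∎

In particular, an algorithm for two conjuncts would decide whether an arbitrary affine plane curve $p(X_1,X_2)=0$ over $\mathbb Q$ has a rational point. We know of no algorithm for that problem. With one conjunct, this difficulty does not arise.

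**COROLLARY 5.2.** *$\mathrm{SupRF}_1(\mathbb Q)$ is NP-complete.*

*Proof.* Hardness is Lemma 4.2. For membership, Lemma 4.4 produces a system in one unknown. Inequalities whose polynomial is identically zero can be evaluated at once.

The remaining system has a rational solution exactly in two cases. In the first, a rational root of one of its polynomials is a solution. Such a root has polynomial length, by the rational root theorem, and can be guessed. In the second, the system with all inequalities made strict has a real solution. Its solution set is then open and contains a rational. This case can be tested in polynomial time [18]. ∎

### 5.1 Undecidability

**COROLLARY 5.3** (using (H1)). *For every fixed $k\ge10$, $\mathrm{SupRF}_k(\mathbb Q)$ is undecidable. This holds even for loops with partially-specified input that have a $k$-certificate over $\mathbb R$ and a rational LRF on their reachable transitions.*

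*Proof.* Given $p\in\mathbb Z[X_1,\dots,X_{27}]$, let $\tilde p=(X_1^2-2)\,p$. This polynomial has the same rational zeros as $p$, and it always has a real zero. Substitute (8) in the equation $\tilde p=0$ and clear denominators. The resulting system has 28 unknowns, while $m(k)\ge m(10)=30$.

Corollary 3.5 now gives a loop that has a real $k$-certificate in every case, and a rational one exactly when $p$ has a rational zero. Undecidability follows from (H1).

The real certificate built in Lemma 3.3 has a ranking function $\alpha Y$ with $\alpha>0$. So $\lceil\alpha\rceil Y$ is an LRF on the reachable transitions. ∎

All these loops terminate, so the difficulty lies entirely in expressing the proof with $k$ rational inequalities. Moreover, a proposed rational certificate can be checked by linear programming. It follows that, for $k\ge10$, no computable function of the loop bounds the length of its shortest rational $k$-certificate, when one exists.

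### 5.2 Loops of bounded dimension

The next result does not use (H1). It leaves the value of $k$ unspecified, but it also bounds the dimensions of the loop.

**COROLLARY 5.4** (using (H2)). *There are constants $k$ and $n$ such that $\mathrm{SupRF}_k(\mathbb Q)$ is undecidable for loops with partially-specified input, at most $n$ variables and at most $n$ constraints.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is a fixed integer polynomial $p(a,\mathbf X)$ such that the set of $a\in\mathbb N$ for which it has an integer zero is undecidable. Use (H2) to state that each $X_i$ is an integer, and combine all the equations by a sum of squares. This gives a fixed polynomial with the same property for rational zeros.

For each value of $a$, apply (8) and Corollary 3.5. The number of unknowns and the degree are bounded independently of $a$. So one $k$ serves for all $a$, and the numbers of variables and constraints in the loop are bounded. ∎

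## 6 Related work

The search for invariants by Farkas' lemma and non-linear constraint solving is due to Colón, Sankaranarayanan and Sipma [9]. Bradley et al. [7] combine it with the search for ranking functions, and Leike and Heizmann [12] extend it to other ranking templates. The polynomial-time method of Heizmann et al. [11] uses non-decreasing invariants, which in (6) means $k=1$ and $\Lambda=1$. By Lemma 4.2, no polynomial-time method is complete for all half-spaces unless P = NP. The survey [2] covers the area.

Several recent papers treat neighbouring problems. Termination from all states is coNP-complete over the reals and the rationals [23], with the upper bound obtained independently in [22]. Zhao, Zhao and Gan [23] also improve the rational lower bound of [1], by showing that the existence of an LRF on the reachable transitions is $\Sigma^0_2$-complete for polyhedral preconditions. They show that such a function may have no polyhedral support. They further announce companion notes, which we have not seen, that address the existence of support with no bound on the number of conjuncts. Monniaux [15] proves that the existence of polyhedral safety invariants is undecidable for linear programs with control locations, again with no such bound. These undecidability results do not cover a fixed number of conjuncts, for which the real problem is decidable.

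Lemma 3.3 rests on a known principle: invariant cones of a convex process are dual to viable cones of its adjoint [3, 19]. The term "recurrent" is borrowed from work on non-termination [10]. The use of non-negative matrices to describe invariant polyhedra is standard in control theory [5]. Braverman [6] observed that irrational eigenvectors separate real from rational termination, and Figure 1 uses the same effect.

Cones with few generators also underlie non-negative matrix factorization, where irrationality [8] and universality [20] are known. In the universality construction, the number of generators grows with the polynomial system. In Theorem 3.2 it depends only on the number of parameters, which is what allows $k$ to be fixed.

## 7 Concluding Remarks

We have answered the two questions on conjunctive invariants raised at the end of [1]. Fixing the number of conjuncts does not make the problem tractable, unless P = NP, even when that number is one. And the rationals do differ from the reals: for ten conjuncts the real problem is in NP, while the rational problem is undecidable by (H1).

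We do not know whether $\mathrm{SupRF}_k(\mathbb Q)$ is decidable for $2\le k\le9$. By Theorem 5.1, either answer has arithmetic consequences. For $k=2$, an algorithm would decide the existence of rational points on plane curves, while undecidability would carry over to polynomial inequalities in four rational unknowns. The two sides of that theorem differ by a factor of less than four in the number of unknowns, and a denser version of the construction in Section 3.2 could lower the threshold of ten.

Our reductions rely on non-deterministic updates, so they do not settle the case of affine assignments. They also do not address integer loops, or invariants with a fixed number of disjuncts.
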